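# The Conditional Representer Theorem and the Radon–Nikodým Property

Claude

*Autonomous unpublished manuscript*

## Abstract

The representer theorem describes the minimizers of a learning problem without promising that there are any. Known proofs of its converse, that the regularizer must be a function of the norm, rely on minimizers existing or on assumptions about near-minimizers. For lower semicontinuous coercive regularizers on infinite dimensional real spaces, we determine exactly when the converse holds without such assumptions. In an inner product space it holds iff the space is complete. In a Banach space it holds iff the space has the Radon–Nikodým property and its Kadec points are dense, which includes $\ell_1$ and the trace class. In every Banach space without the Radon–Nikodým property we construct, uniformly close to any continuous regularizer, a continuous one for which no problem with finitely many linear measurements has a minimizer. Neither semicontinuity nor coercivity can be dropped, even in Hilbert space.

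## 1. Introduction

Many learning methods select a function from a normed space $X$ by solving

$$\min_{f\in X}\ \mathrm{Loss}\big(\ell_1(f),\dots,\ell_n(f)\big)+\Omega(f), \tag{1}$$

where the $\ell_i$ are continuous linear measurements, and the loss and the regularizer $\Omega$ take values in $\bar{\mathbb R}=\mathbb R\cup\{\infty\}$. Suppose $X$ is a Hilbert space, $\ell_i=\langle\cdot,f_i\rangle$, and $\Omega$ is a strictly increasing function of the norm. The representer theorem then places every minimizer in the span of the $f_i$ (Schölkopf et al., 2001).

Argyriou et al. (2009) proved a converse for differentiable regularizers, and Dinuzzo & Schölkopf (2012) for lower semicontinuous (l.s.c.) ones. Both require minimizers to exist. Yu et al. (2013) removed all regularity assumptions, and their argument establishes the following.

**Theorem 1 (Yu et al., 2013)** *Let $X$ be an inner product space of dimension at least two and $\Omega:X\to\mathbb R$. Every feasible problem $\min\{\Omega(f):\langle f,f_i\rangle=y_i,\ i\le n\}$ has a minimizer in the span of the $f_i$ iff*

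$$\forall f,g\in X,\quad \|g\|>\|f\|\ \Rightarrow\ \Omega(g)\ge\Omega(f). \tag{2}$$

Their statement goes further, because they adopt the convention that a problem without a minimizer satisfies the representer theorem vacuously. This conditional reading matches the classical theorem. It also makes sense in nonreflexive spaces such as $\ell_1$, where even the norm need not attain its minimum. However, their proof does not cover it, and (2) can fail under it (Example 1).

We ask how far the characterization can be carried under this convention. Call $\Omega$ *coercive* if $\{\Omega\le c\}$ is bounded for every $c<\sup\Omega$. Every function satisfying (2) is coercive. Call $f$ a *Kadec point* if every net in the ball of radius $\|f\|$ that converges weakly to $f$ converges in norm. For an infinite dimensional Banach space we prove:

> The conditional representer theorem forces every l.s.c. coercive regularizer to be an increasing function of the norm **if and only if** the space has the Radon–Nikodým property and its Kadec points are dense.

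Semicontinuity refers to the norm topology, so compactness does not supply minimizers, even in Hilbert space. To our knowledge the positive direction is new already there. The negative direction applies to $L^1[0,1]$ and to measures on $[0,1]$ with the total variation norm. In these spaces every continuous function is a uniform limit of continuous regularizers that satisfy the conditional representer theorem.

Section 2 recalls earlier work and shows why our hypotheses are needed. Section 3 proves the characterization, Section 4 gives the construction that limits it, and Section 5 concludes.

## 2. Previous Work

All spaces are real and, from now on, infinite dimensional. We write $B$ for the closed unit ball, and "increasing" means nondecreasing. As in Argyriou et al. (2009), we study the interpolation problem

$$\min_{f\in L}\Omega(f),\qquad L=\{f:\ell_i(f)=y_i,\ i=1,\dots,n\}. \tag{3}$$

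We call a nonempty set $L$ of this form a *flat*; this includes $X$ itself. Put $L_0=L-L$ and $d(L)=\inf_{f\in L}\|f\|$. A *minimizer* is always required to have finite value.

By the Hahn–Banach theorem, $f\in L$ has norm $d(L)$ iff some $\ell=\sum_i\alpha_i\ell_i$ satisfies $\|\ell\|=\|f\|$ and $\ell(f)=\|f\|^2$. This is the usual form of the representer theorem in Banach spaces (Micchelli & Pontil, 2004; Unser, 2021). In an inner product space, where we use the measurements $\ell_i=\langle\cdot,f_i\rangle$ with $f_i\in X$, it says that $f=\sum_i\alpha_if_i$.

**Definition 1** *The function $\Omega:X\to\bar{\mathbb R}$ is admissible if, whenever (3) has a minimizer, some minimizer has norm $d(L)$. It is strictly admissible if every minimizer of every problem (3) has norm $d(L)$.*

A minimizer of (1) minimizes $\Omega$ on the flat given by its own measurements, and (3) is (1) with an indicator loss. So Definition 1 is equivalent to the conditional representer theorem for all losses.

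The other characterizations we know of ask for more. Argyriou & Dinuzzo (2014) treat generalized representer theorems in Hilbert spaces under existence assumptions. Schlegel (2019; 2021) treats uniformly convex and uniformly smooth spaces, and then reflexive spaces, requiring every feasible problem to have a solution. For nonreflexive spaces, Schlegel (2020) imposes a condition on the near-minimizers of unsolvable problems. Definition 1 imposes nothing on those problems.

The argument of Yu et al. (2013) begins, in their Proposition 1, by inferring that $f$ minimizes $\Omega$ on the hyperplane $f+f^\perp$. This needs a minimizer on that hyperplane. Without one, semicontinuity, coercivity and completeness each become indispensable.

**Example 1 (Semicontinuity)** In a Hilbert space fix a unit vector $e$. Let $\Omega(e)=5$ and $\Omega(f)=\|f\|^2$ otherwise. If the point of least norm in $L$ differs from $e$, it is the unique minimizer. If it equals $e$, there is no minimizer. Thus $\Omega$ is strictly admissible, coercive and upper semicontinuous, yet $\Omega(2e)<\Omega(e)$.

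**Example 2 (Coercivity)** On $L^2[0,1]$ take the continuous function $\Omega(f)=\int|f|^{1/2}$. Given $f\ne0$ in a flat with $n$ constraints, split $[0,1]$ into $N$ intervals $I_j$ that carry equal shares of this integral. Then $f$ is the average of the functions $Nf\mathbb 1_{I_j}$. By Carathéodory's theorem, a convex combination of $n+1$ of them lies in the flat. Its value is at most $(n+1)N^{-1/2}\Omega(f)$, so only $0$ can ever be a minimizer. Hence $\Omega$ is strictly admissible, while the functions $N\mathbb 1_{[0,1/N]}$ violate (2).

**Example 3 (Completeness)** Let $X$ be an incomplete inner product space and let $u\notin X$ belong to its completion. Put $\Omega(f)=\|f\|^2+\langle f,u\rangle^2$. At a minimizer, the first order condition gives $f+\langle f,u\rangle u\in\operatorname{span}\{f_i\}\subseteq X$. Hence $\langle f,u\rangle=0$ and $f\in\operatorname{span}\{f_i\}$. So $\Omega$ is strictly admissible, continuous, convex and coercive, but it violates (2).

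We need some facts about the Radon–Nikodým property (RNP); see Diestel & Uhl (1977). A *slice* of a set is a nonempty intersection with an open halfspace. A Banach space has the RNP iff each nonempty bounded closed convex subset has slices of arbitrarily small diameter. Reflexive spaces and separable dual spaces have it. The spaces $c_0$, $C[0,1]$, $L^1[0,1]$ and the measures on $[0,1]$ do not. A space without the RNP has a separable closed subspace without it.

A functional $p$ *strongly exposes* a set $C$ at $g\in C$ if $p(g)=\sup_Cp$ and every maximizing sequence in $C$ converges to $g$.

**Proposition 1** *Let $C$ be a nonempty bounded closed subset of a Banach space $X$.*

*(a) (Phelps, 1974; Bourgain, 1977; Stegall, 1978) If $X$ has the RNP, the functionals that strongly expose $C$ are dense in $X^*$.*

*(b) (Lin et al., 1988) Let $C$ be convex, and let $e$ be an extreme point of $C$ at which the identity map of $C$ is weak-to-norm continuous. Then $e\notin\overline{\operatorname{conv}}\big(C\setminus(e+\varepsilon B)\big)$ for every $\varepsilon>0$.*

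## 3. Complete Characterization

Our first main result applies to every norm on a space with the RNP.

**Theorem 2** *Let $X$ be an infinite dimensional Banach space with the RNP, and let $\Omega:X\to\bar{\mathbb R}$ be l.s.c. and coercive. If $\Omega$ is admissible, there is an increasing $h:\mathbb R_+\to\bar{\mathbb R}$ such that*

$$\Omega(f)\ge h(\|f\|)\ \text{ for all } f,\ \text{ with equality at every Kadec point.} \tag{4}$$

*Moreover, $\Omega$ is strictly admissible iff (4) holds with an increasing $h$ that is strictly increasing where it is finite.*

Dinuzzo & Schölkopf (2012) and Yu et al. (2013) compare two vectors along a polygonal spiral whose total change in norm tends to zero. We cannot prescribe the vertices of such a path, since we do not know where minimizers exist. Instead we move the *measurement* in small steps and let the vertices follow. They may jump, but the bounds on their changes in norm telescope.

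**Lemma 1** *Let $L$ be a flat in a Banach space $X$, let $C\subseteq L$ be nonempty and bounded, and put $r=\sup_{f\in C}\|f\|$. Suppose that for each $p$ in a dense set $P\subseteq X^*$, some $g_p\in C$ maximizes $p$ on $C$ and has least norm in $L\cap\{p=p(g_p)\}$. If $r>d(L)$, then*

$$\overline{\operatorname{conv}}\,\{g\in C:\|g\|=r\}=\overline{\operatorname{conv}}\,C=L\cap rB.$$

*Proof:* Let $|p|$ be the norm of the restriction of $p$ to $L_0$. The subspace $\{|p|=0\}$ is finite dimensional, so its complement $O$ is open, dense and connected. We may assume $P\subseteq O$.

Let $p,q\in P$. We can move $g_p$ within $L$ onto $\{q=q(g_q)\}$ by a vector of norm arbitrarily close to $q(g_q-g_p)/|q|$. Since $g_q$ has least norm there, and $p(g_q-g_p)\le0\le q(g_q-g_p)$,

$$\|g_q\|-\|g_p\|\le\frac{(q-p)(g_q-g_p)}{|q|}, \tag{5}$$

and the numerator is nonnegative.

Suppose that $|\cdot|>a>0$ on the segment $[p,q]$. Choose $p_j\in P$ within $N^{-2}$ of $p+j(q-p)/N$, with $p_0=p$ and $p_N=q$. For large $N$, summing (5) gives

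$$\|g_q\|-\|g_p\|\le\frac1a\sum_{j=0}^{N-1}(p_{j+1}-p_j)(g_{p_{j+1}}-g_{p_j})\le\frac{(q-p)(g_q-g_p)+4r}{aN}.$$

Letting $N\to\infty$ and exchanging $p$ and $q$, we get $\|g_p\|=\|g_q\|$. If $|\cdot|$ vanishes somewhere on $[p,q]$, then $p$ and $q$ are proportional on $L_0$, and we pass through a third element of $P$ that is not proportional to them there. Thus all $g_p$ have the same norm.

The support functions of $C$ and $\{g_p:p\in P\}$ agree on $P$, hence everywhere. So these sets have the same closed convex hull, and the common norm is $r$.

Let $K=L\cap rB$, and write $\sigma_C,\sigma_K$ for the support functions. Since $r>d(L)$, each $p\in O$ maps $\{f\in L:\|f\|<r\}$ onto the nonempty open interval $(-\sigma_K(-p),\sigma_K(p))$. For $p\in P$, the number $\sigma_C(p)=p(g_p)$ lies in the closure of this interval. It is not in the interval itself, by the least norm property of $g_p$. So it is an endpoint.

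By continuity this holds for all $p\in O$, and by connectedness it is always the same endpoint. The left endpoint would give $\sigma_C(p)+\sigma_C(-p)<0$, which is impossible. Hence $\sigma_C=\sigma_K$. ∎

Let $\mathcal E$ be the set of all $e\neq0$ that are strongly exposed points of $L\cap\|e\|B$ for some flat $L$ with $d(L)<\|e\|$. It is invariant under positive scaling.

**Lemma 2** *Let $X$ have the RNP.*

*(a) For every $t>d(L)$, the flat $L$ contains a point of $\mathcal E$ of norm $t$.*

*(b) Each $e\in\mathcal E$ is the unique point of least norm in some flat.*

*(c) Each $e\in\mathcal E$ is a Kadec point. Each nonzero Kadec point is a limit of points of $\mathcal E$ of the same norm.*

*Proof:* (a) By Proposition 1(a), $L\cap tB$ has a strongly exposed point. Being extreme, it has norm $t$.

(b) If $p$ strongly exposes $L\cap\|e\|B$ at $e$, take $L\cap\{p=p(e)\}$.

(c) Let $\|e\|=1$, keep $L$ and $p$ as in (b), and fix $z\in L$ with $\|z\|<1$. Suppose $f_\alpha\to e$ weakly in $B$. Let $Q$ be a bounded finite rank projection with kernel $L_0$. Then $v_\alpha=Q(f_\alpha-e)\to0$ in norm, and $f_\alpha-v_\alpha\in L$. With $\lambda_\alpha=\|v_\alpha\|/(1-\|z\|)$, the points

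$$w_\alpha=(1-\lambda_\alpha)(f_\alpha-v_\alpha)+\lambda_\alpha z$$

eventually lie in $L\cap B$, and $\|w_\alpha-f_\alpha\|\to0$. Thus $p(w_\alpha)\to p(e)$, so $w_\alpha\to e$ and $f_\alpha\to e$ in norm.

Conversely, let $f$ be a Kadec point of norm one. It has weak neighborhoods $W$ for which $W\cap B$ has arbitrarily small diameter. Each $W$ contains a flat through $\lambda f$ for some $\lambda\in(0,1)$. By (a), it contains a unit vector of $\mathcal E$. ∎

*Proof of Theorem 2:* $\Leftarrow$: Suppose (4) holds with $h$ strictly increasing where finite. Let $f$ be a minimizer on $L$, and suppose $d(L)<t<\|f\|$. By Lemma 2, $L$ contains a Kadec point $e$ of norm $t$. Then $\Omega(e)=h(t)<h(\|f\|)\le\Omega(f)$, a contradiction.

$\Rightarrow$: Let $\Omega$ be admissible. For $c<\sup\Omega$ such that $C_c=\{\Omega\le c\}$ is nonempty, put $r(c)=\sup_{f\in C_c}\|f\|<\infty$.

Lemma 1 applies to $C_c\cap L$ for any flat $L$ that meets $C_c$. Indeed, by Proposition 1(a), a dense set of functionals $p$ strongly expose this set, at points $g_p$. The flat $L\cap\{p=p(g_p)\}$ meets $C_c$ only in $g_p$. So $g_p$ is the unique minimizer on that flat, and admissibility gives it least norm there.

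**Claim:** $\Omega(r(c)e)\le c$ for every unit vector $e\in\mathcal E$.

Write $r=r(c)$. If $r=0$ then $C_c=\{0\}$, so assume $r>0$. Consider

$$V=\{v\in X:\ e\pm tv\in B\text{ for some }t>0\}.$$

By convexity $V$ is a subspace, and $e\notin V$. As $e$ is extreme in $L\cap B$ for some flat $L$, we have $V\cap L_0=\{0\}$. Hence $V$ is finite dimensional.

By Lemma 1 for the flat $X$, the points of $C_c$ of norm $r$ have closed convex hull $rB$. One of them, say $g$, therefore lies outside $V+\mathbb Re$. Then $V\cap\operatorname{span}\{e,g\}=\{0\}$, so there is a closed subspace $Y$ of finite codimension with $e,g\in Y$ and $Y\cap V=\{0\}$. Because $Y$ contains $g$, Lemma 1 gives

$$\overline{\operatorname{conv}}\,(C_c\cap Y)=Y\cap rB.$$

The point $re$ is extreme in $Y\cap rB$, since $Y\cap V=\{0\}$, and it is a Kadec point. By Proposition 1(b), $C_c$ meets every ball around $re$. As $C_c$ is closed, the claim follows.

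Now define $h(t)=\inf\{\Omega(f):\|f\|\ge t\}$. This function is increasing and $\Omega\ge h(\|\cdot\|)$. We show that $\Omega(te)=h(t)$ for all $t\ge0$ and all unit $e\in\mathcal E$.

This is clear if $h(t)=\sup\Omega$. Otherwise let $c\downarrow h(t)$, so that $r(c)$ decreases to some $s\ge t$. The claim and lower semicontinuity give

$$\Omega(se')\le h(t)\quad\text{for all unit }e'\in\mathcal E. \tag{6}$$

In particular $h(t)>-\infty$, and we are done if $s=t$.

If $s>t$, take a flat $L$ whose unique point of least norm is $te$, using Lemma 2(b), or $L=X$ when $t=0$. On $L$ we have $\Omega\ge h(t)$. By Lemma 2(a) and (6), this value is attained on $L$. Admissibility now gives $\Omega(te)=h(t)$.

Lemma 2(c) and lower semicontinuity extend the equality to all Kadec points, which proves (4).

Finally, suppose $h(t)=h(s)<\infty$ with $t<s$. A flat with $d(L)=t$ contains a Kadec point of norm $s$, and this point is a minimizer. So $\Omega$ is not strictly admissible. ∎

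When Kadec points are dense, the description becomes radial.

**Theorem 3** *Let $X$ be an infinite dimensional Banach space with the RNP whose Kadec points are dense. An l.s.c. coercive $\Omega$ is admissible iff $\Omega=h(\|\cdot\|)$, where $h$ is increasing and, unless $X$ is reflexive, strictly increasing where finite.*

*Proof:* $\Leftarrow$: If $h$ is strictly increasing where finite, every minimizer has least norm. If $X$ is reflexive, each flat has a point of least norm, which is a minimizer whenever there is one.

$\Rightarrow$: Kadec points form a cone, so every $f\ne0$ is a limit of Kadec points of norm $\|f\|$. Lower semicontinuity and (4) give $\Omega=h(\|\cdot\|)$.

Suppose $h$ is finite and constant on $[t,s]$, with $0<t<s$, and $X$ is not reflexive. By James (1964), some unit functional $p$ does not attain its norm. The flat $\{p=t\}$ then has minimizers but no point of least norm, contradicting admissibility. ∎

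**Remark 1** Every point is a Kadec point in a uniformly convex space, in $\ell_1$, and in the trace class of a separable Hilbert space (Arazy, 1981; Simon, 1981). All of these have the RNP, so Theorem 3 covers Hilbert norms, the $\ell_1$ norm and the nuclear norm. With Example 3, it also shows that in an inner product space all admissible l.s.c. coercive regularizers satisfy (2) iff the space is complete.

For convex regularizers, Lemma 1 needs no assumption on the Banach space.

**Theorem 4** *On any infinite dimensional Banach space, a continuous, quasiconvex, coercive and admissible $\Omega:X\to\mathbb R$ is an increasing function of the norm.*

*Proof:* Let $C=\{\Omega\le c\}$ be nonempty, with $c<\sup\Omega$. It is bounded, closed and convex, so the nonzero functionals that attain their supremum on $C$ are dense (Bishop & Phelps, 1963). Each corresponding supporting hyperplane $H$ misses the open set $\{\Omega<c\}$. Hence the minimizers on $H$ form the nonempty set $H\cap C$, and one of them has least norm in $H$. By Lemma 1, $C$ is $\{0\}$ or a ball centered at the origin. ∎

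## 4. Spaces without the Radon–Nikodým Property

Without convexity, the characterization fails in every space that lacks the RNP.

**Theorem 5** *Let $X$ be a Banach space without the RNP, and let $\Omega_0:X\to\mathbb R$ and $\eta:X\to\mathbb R_+$ be continuous. There is a continuous $\Omega$ with $\Omega_0-\eta\le\Omega\le\Omega_0$ such that every minimizer of every problem (3) lies in $\{\eta=0\}$.*

*In particular, every continuous function on $X$ is a uniform limit of continuous strictly admissible regularizers.*

We first build bounded sets that stay away from larger and larger subspaces, while $n$ measurements cannot detect this. The starting point is due to Davis & Phelps (1974) and Huff & Morris (1976). The latter construct separated finite sets with increasing convex hulls. We replace finite sets by unions of simplices, which lets us match $n$ measurements exactly.

The tool is the colorful Carathéodory theorem (Bárány, 1982): if $y\in\mathbb R^n$ lies in the convex hull of each of $n+1$ sets, then it is a convex combination of one point from each.

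**Lemma 3** *Let $Z$ be a Banach space without the RNP, let $F_1,F_2,\dots$ be finite dimensional subspaces, and let $n\ge1$. There are $\delta>0$ and compact subsets $K_1,K_2,\dots$ of the unit ball with $\operatorname{dist}(K_j,F_j)\ge\delta$ such that, for every linear $T:Z\to\mathbb R^n$,*

$$0\in T(K_1)\subseteq T(K_2)\subseteq\cdots. \tag{7}$$

*Proof:* Take a bounded closed convex $D\ni0$ and $a>0$ such that all slices of $D$ have diameter greater than $4a$.

No slice of $D$ can be covered by finitely many closed balls of radius $a$. Otherwise, the corresponding slice of the weak\* closure of $D$ in $Z^{**}$ is covered by the corresponding bidual balls. By the Krein–Milman theorem it contains an extreme point $z$. Removing the balls that miss $z$ leaves a relative weak\* neighborhood of $z$ of diameter at most $4a$. By Choquet's lemma, slices form a neighborhood base at an extreme point of a compact convex set. So $D$ has a slice of diameter at most $4a$, a contradiction.

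Let $U$ be the sum of $D$ and the open unit ball. Every slice of $U$ contains a translate of a slice of $D$. For a finite dimensional subspace $F$, the points of $U$ within $a/2$ of $F$ are covered by finitely many balls of radius $a$. The remaining points thus form an open set that meets every slice of $U$. Its convex hull is open and dense in $U$, hence equals $U$. After rescaling, $U$ lies in the unit ball and there is $\theta>0$ with

$$U=\operatorname{conv}\{u\in U:\operatorname{dist}(u,F)>\theta\}\quad\text{for every finite dimensional }F. \tag{8}$$

Start with $A_0=\{0\}$. Given a finite $A_{j-1}\subseteq U$, use (8) to choose finite sets $S_0,\dots,S_n\subseteq U$ in turn, so that

$$A_{j-1}\subseteq\operatorname{conv}S_i,\qquad \operatorname{dist}\big(S_i,\ F_j+\operatorname{span}(S_0\cup\dots\cup S_{i-1})\big)>\theta.$$

Put $A_j=\bigcup_iS_i$. Let $K_j$ consist of all convex combinations $\sum_{i=0}^n\lambda_is_i$ with $s_i\in S_i$. This is a compact subset of $\operatorname{conv}A_j$. The colorful Carathéodory theorem gives $T(\operatorname{conv}A_{j-1})\subseteq T(K_j)$, and (7) follows.

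For $k=\sum_i\lambda_is_i\in K_j$, put $b_i=\operatorname{dist}(k,F_j)+\sum_{l\ge i}\lambda_l$. The choice of $S_i$ gives $\theta\lambda_i\le b_{i+1}$, so $b_i\le(1+1/\theta)b_{i+1}$. Since $b_0\ge1$ and $b_{n+1}=\operatorname{dist}(k,F_j)$, we may take $\delta=(1+1/\theta)^{-n-1}$. ∎

The separation $\delta$ deteriorates with $n$. We therefore handle one $n$ at a time, leaving a margin that later perturbations will respect. Call a positive function on an open set a *tolerance* if it is locally bounded away from zero.

**Lemma 4** *Let $X$ be a Banach space without the RNP, $G\subseteq X$ open, $\Phi:G\to\mathbb R$ continuous, $\tau$ a tolerance on $G$, and $n\ge1$. There are a continuous $\Psi:G\to\mathbb R$ with $\Phi-\tau\le\Psi\le\Phi$ and a tolerance $\gamma$ on $G$ with the following property. For every $f\in G$ and every linear $T:X\to\mathbb R^n$, some $f'\in G$ satisfies*

$$Tf'=Tf,\qquad\Psi(f')\le\Psi(f)-\gamma(f). \tag{9}$$

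*Proof:* Choose a separable closed subspace $Z$ without the RNP, and increasing finite dimensional subspaces $F_j\subseteq Z$ whose union is dense in $Z$. Take $\delta$ and $K_j$ from Lemma 3.

The quotient map $\pi:X\to X/Z$ has a continuous, possibly nonlinear, right inverse $s$ (Bartle & Graves, 1952). Define

$$d_j(f)=\operatorname{dist}\big(f-s(\pi f),F_j\big).$$

Since $f-s(\pi f)\in Z$, these continuous functions decrease pointwise to zero. They also satisfy

$$d_j(u+z)\ge\operatorname{dist}(z,F_j)-d_j(u)\qquad(u\in X,\ z\in Z). \tag{10}$$

Next we fix a local scale. Let $4\rho(u)$ be the supremum of those $t\in(0,1]$ for which $u+tB\subseteq G$ and

$$\Phi(g)-t\ge\Phi(f)-\tau(f)\quad\text{for all }f,g\in u+tB, \tag{11}$$

with $\sup\emptyset=0$. Then $\rho$ is positive exactly on $G$, where $t=\rho(u)$ qualifies. If $t>\|u-u'\|$ qualifies for $u$, then $t-\|u-u'\|$ qualifies for $u'$. So $\rho$ is $\frac14$-Lipschitz.

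By the contraction principle, for $\|k\|\le1$ the equation $f=u+\rho(u)k$ has a unique solution $u=u(f,k)$, which is continuous in $(f,k)$. It satisfies

$$\tfrac34\rho(u)\le\rho(f)\le\tfrac54\rho(u), \tag{12}$$

so $u\in G$ iff $f\in G$.

Let $\varphi:\mathbb R_+\to[0,\infty]$ be continuous and increasing, zero on $[0,\delta/4]$ and infinite on $[\delta/2,\infty)$. On $G$ define, for $j\ge1$,

$$\begin{aligned}
\psi_j(u)&=\Phi(u)-(1-2^{-j})\rho(u)+\varphi\big(d_j(u)/\rho(u)\big),\\
\Psi_j(f)&=\min_{k\in K_j}\psi_j\big(u(f,k)\big),\\
\Psi&=\min\Big\{\Phi,\ \inf_{j}\Psi_j\Big\}.
\end{aligned}$$

Each $\Psi_j$ is continuous with values in $\bar{\mathbb R}$, because $K_j$ is compact. By (11), $\Phi-\tau\le\Psi\le\Phi$.

We check that the infimum is locally a finite minimum. Let $J(f)$ be the least $j\ge1$ with $d_j(f)<\delta\rho(f)/4$. By continuity, $J\le J(f)$ near $f$. If $\Psi_j(f)<\infty$, then $f=u+\rho(u)k$ with $k\in K_j$ and $d_j(u)<\delta\rho(u)/2$. By (10) and (12),

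$$d_j(f)>\tfrac12\delta\rho(u)\ge\tfrac25\delta\rho(f),$$

so $j<J(f)$. Hence $\Psi$ is continuous, and $\gamma=2^{-J-1}\rho$ is a tolerance.

It remains to verify (9). Suppose first that $\Psi(f)=\Phi(f)$. Put $j=J(f)$, and use (7) to find $k'\in K_j$ with $Tk'=0$. For $f'=f+\rho(f)k'$ we have $u(f',k')=f$, so

$$\Psi(f')\le\psi_j(f)\le\Phi(f)-\rho(f)/2\le\Psi(f)-\gamma(f).$$

Otherwise $\Psi(f)=\psi_j(u)$, where $j<J(f)$, $f=u+\rho(u)k$ and $k\in K_j$. Use (7) to find $k'\in K_{j+1}$ with $Tk'=Tk$, and put $f'=u+\rho(u)k'$. Since $d_{j+1}\le d_j$, and by (12),

$$\Psi(f')\le\psi_{j+1}(u)\le\psi_j(u)-2^{-j-1}\rho(u)\le\Psi(f)-\gamma(f).$$

In both cases $f'\in G$ and $Tf'=Tf$. ∎

*Proof of Theorem 5:* On $G=\{\eta>0\}$ put $\Phi_0=\Omega_0$ and $\tau_1=\min\{\eta,1\}/2$. For $n=1,2,\dots$, apply Lemma 4 to $\Phi_{n-1}$, $\tau_n$ and $n$. Call the result $\Phi_n,\gamma_n$, and set $\tau_{n+1}=\min\{\tau_n,\gamma_n\}/4$.

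The $\Phi_n$ converge uniformly on $G$ to a continuous $\Omega$ with

$$\Omega_0-\eta\le\Omega\le\Omega_0,\qquad\Phi_n-\gamma_n/3\le\Omega\le\Phi_n\quad(n\ge1).$$

Setting $\Omega=\Omega_0$ outside $G$ preserves continuity, because $\eta$ is continuous and vanishes there.

Let $f\in G$ lie in a flat with $n$ constraints. By (9), this flat contains $f'\in G$ with

$$\Omega(f')\le\Phi_n(f')\le\Phi_n(f)-\gamma_n(f)<\Omega(f).$$

So $f$ is not a minimizer. For the last assertion, take $\eta$ to be a positive constant. ∎

**Example 4** These regularizers can be made to agree with the norm on any bounded range. Let $\Omega_0$ be any continuous function that equals the norm on $MB$ and exceeds $M$ elsewhere, and take $\eta=\min\{\varepsilon,(\Omega_0-M)_+/2\}$. The minimizers of $\Omega$ are then exactly the least norm interpolants of norm at most $M$. Thus $\Omega$ is strictly admissible, although outside $MB$ it follows the arbitrary shape of $\Omega_0$ to within $\varepsilon$.

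We can now prove the result announced in the introduction.

**Theorem 6** *For an infinite dimensional Banach space $X$, the following are equivalent:*

*(a) $X$ has the RNP and its Kadec points are dense;*

*(b) every l.s.c. coercive admissible regularizer is an increasing function of the norm;*

*(c) every continuous, real valued, coercive, strictly admissible regularizer satisfies (2).*

*Proof:* (a) $\Rightarrow$ (b) is part of Theorem 3, and (b) $\Rightarrow$ (c) is clear.

(c) $\Rightarrow$ (a): If $X$ lacks the RNP, apply Theorem 5 with $\Omega_0=\|\cdot\|$ and $\eta=1$. The resulting $\Omega$ is continuous, coercive and strictly admissible. It violates (2), since (2) would make $0$ a minimizer on $X$.

Now let $X$ have the RNP, and suppose its cone $\mathcal K$ of Kadec points is not dense. By Theorem 2, the continuous coercive function $\Omega(f)=\|f\|+\operatorname{dist}(f,\mathcal K)$ is strictly admissible. Take $f\notin\overline{\mathcal K}$. By Lemma 2 there is $g\in\mathcal K$ with $\|f\|<\|g\|<\Omega(f)$. As $\Omega(g)=\|g\|$, this violates (2). ∎

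**Remark 2** The density condition does not follow from the RNP. On $\mathbb R\times\ell_2$ with the norm $\max\{|t|,\|x\|_2\}$, no point with $\|x\|_2<|t|$ is a Kadec point.

**Remark 3** Theorem 5 and Proposition 1(a) also characterize the RNP itself. A Banach space has it iff every continuous coercive real function attains its minimum on at least one flat. By the discussion after Definition 1, a function that fails this leaves (1) without a minimizer for every loss and every finite set of measurements.

## 5. Conclusion

We have determined how far the characterization of Yu et al. (2013) extends when unsolvable problems impose no condition. For l.s.c. coercive regularizers in infinite dimensions, it holds in exactly the complete inner product spaces, and in exactly the Banach spaces with the RNP and dense Kadec points. Without the RNP, continuous admissible regularizers approximate every continuous function, although the coercive quasiconvex ones remain radial.

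Our construction gives only continuity. We do not know whether every Banach space without the RNP carries a Lipschitz coercive regularizer that has no minimizer on any flat.

## References

Arazy, J. More on convergence in unitary matrix spaces. *Proceedings of the AMS*, 83:44–48, 1981.

Argyriou, A. and Dinuzzo, F. A unifying view of representer theorems. In *International Conference on Machine Learning*, 2014.

Argyriou, A., Micchelli, C. A., and Pontil, M. When is there a representer theorem? Vector versus matrix regularizers. *Journal of Machine Learning Research*, 10:2507–2529, 2009.

Bárány, I. A generalization of Carathéodory's theorem. *Discrete Mathematics*, 40:141–152, 1982.

Bartle, R. G. and Graves, L. M. Mappings between function spaces. *Transactions of the AMS*, 72:400–413, 1952.

Bishop, E. and Phelps, R. R. The support functionals of a convex set. In *Proceedings of Symposia in Pure Mathematics*, volume 7, pp. 27–35, 1963.

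Bourgain, J. On dentability and the Bishop–Phelps property. *Israel Journal of Mathematics*, 28:265–271, 1977.

Davis, W. J. and Phelps, R. R. The Radon–Nikodým property and dentable sets in Banach spaces. *Proceedings of the AMS*, 45:119–122, 1974.

Diestel, J. and Uhl, J. J. *Vector Measures*. American Mathematical Society, 1977.

Dinuzzo, F. and Schölkopf, B. The representer theorem for Hilbert spaces: a necessary and sufficient condition. In *Advances in Neural Information Processing Systems*, 2012.

Huff, R. E. and Morris, P. D. Geometric characterizations of the Radon–Nikodým property in Banach spaces. *Studia Mathematica*, 56:157–164, 1976.

James, R. C. Characterizations of reflexivity. *Studia Mathematica*, 23:205–216, 1964.

Lin, B.-L., Lin, P.-K., and Troyanski, S. L. Characterizations of denting points. *Proceedings of the AMS*, 102:526–528, 1988.

Micchelli, C. A. and Pontil, M. A function representation for learning in Banach spaces. In *Conference on Learning Theory*, 2004.

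Phelps, R. R. Dentability and extreme points in Banach spaces. *Journal of Functional Analysis*, 17:78–90, 1974.

Schlegel, K. When is there a representer theorem? Nondifferentiable regularisers and Banach spaces. *Journal of Global Optimization*, 2019. arXiv:1804.09605.

Schlegel, K. Approximate representer theorems in non-reflexive Banach spaces. In *Conference on Algorithmic Learning Theory*, 2020.

Schlegel, K. When is there a representer theorem? Reflexive Banach spaces. *Advances in Computational Mathematics*, 2021. arXiv:1809.10284.

Schölkopf, B., Herbrich, R., and Smola, A. J. A generalized representer theorem. In *Conference on Computational Learning Theory*, 2001.

Simon, B. Convergence in trace ideals. *Proceedings of the AMS*, 83:39–43, 1981.

Stegall, C. Optimization of functions on certain subsets of Banach spaces. *Mathematische Annalen*, 236:171–176, 1978.

Unser, M. A unifying representer theorem for inverse problems and machine learning. *Foundations of Computational Mathematics*, 21:941–960, 2021.

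Yu, Y.-L., Cheng, H., Schuurmans, D., and Szepesvári, C. Characterizing the representer theorem. In *International Conference on Machine Learning*, 2013.
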